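# Proportional Division of Time: A Short Proof for Multi-layered Cakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layered cake cutting problem of Hosseini, Igarashi, and Searns, $n$ agents with additive valuations share $m$ resources over time, and nobody may hold two resources at once. We give a short proof that, whenever $n\ge m$, the whole cake can be divided proportionally so that each agent receives at most one interval of each resource. The proof needs only the intermediate value theorem and an augmenting path argument. Hosseini et al. obtained contiguity when $m$ is a power of two. The only earlier proof we know for general $m$, by Igarashi and Meunier, rests on equivariant topology. Our proof is also a protocol, which makes $O(n^2)$ queries with the short and long knives of Hosseini et al.

## 1 Introduction

Suppose that several astronomers share the telescopes of an observatory for one night. They disagree about which instruments and which hours are valuable. Nobody can operate two telescopes at once, and nobody wants to set up the same telescope twice. Each astronomer asks for her fair share of the night, as she values it.

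Hosseini, Igarashi, and Searns (2020) modelled such problems by a *multi-layered cake*, with one layer for each resource. They call a division *feasible* if nobody holds two layers at the same time, and *contiguous* if each agent holds at most one interval of each layer.

On a single layer, a moving knife yields a proportional division: one agent leaves with a piece that she finds large enough and that nobody else finds too large. With as many layers as agents, however, the departing agent must take some layer at every moment. The knife can no longer start from an empty piece, and every whole layer may already be too large in somebody's eyes. This leads to our question:

> *Can a moving knife still give a proportional, feasible, and contiguous division for every number of layers?*

### 1.1 Our Results

The answer is yes whenever $n\ge m$, and it comes from one observation. If some layer is too small for everybody, the knife can start from that layer. Otherwise no cut is needed, because some agents can safely leave with whole layers.

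We take the main theorem of Hosseini et al. to be their proportionality theorem for $n\ge m$. They prove it in two forms: with contiguity when $m$ is a power of two (their Theorems 4 and 5), and with an efficient protocol but without contiguity for every $m$ (their Theorems 6 and 7). A single induction gives both.

Theorem 1 gives a proportional, complete, feasible, and contiguous division for all $n\ge m$. Theorem 2 computes it with $O(nm)$ short eval queries and at most $m^2$ long cut queries, compared with their $O(nm^2)$ and $O(nm)$. When $n>m$, both protocols also use short cut queries, which we count in Section 4.2.

| Result | Layers | Contiguous | Query bound | Tools |
|---|---|---|---|---|
| Hosseini et al., Thms. 4–5 | $2^a$ | ✓ | left open | majority switching points |
| Hosseini et al., Thms. 6–7 | any | – | ✓ | equitable partitions, matching |
| Igarashi and Meunier, Thm. 5 | any | ✓ | – | Volovikov's theorem |
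| Theorems 1–2 here | any | ✓ | ✓ | one moving knife, matching |

*Table 1: Proportional, complete, and feasible divisions for $n\ge m$. Theorem numbers refer to the arXiv versions.*

Section 5 turns to the envy-free results of Hosseini et al. Their contiguous existence results follow at once from Theorem 1. Their non-contiguous result is a separate matter. We prove it from the classical Borsuk–Ulam theorem by known arguments, and claim no novelty there.

### 1.2 Related Work

Igarashi and Meunier (2021) first proved the existence statement of Theorem 1, in a version that also covers groups of agents. They obtain envy-free divisions into a prime power number of bundles from Volovikov's theorem and the connectivity of chessboard complexes, and then apply that result recursively. Sanpui (2022) gave elementary procedures for $3\cdot 2^a$ layers, starting from a case analysis for three layers.

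Our ingredients are known. The stopping rule for the knife is that of Dubins and Spanier (1961). Hosseini et al. remove a diagonal piece from two layers and merge the rest, for a single valuation, in their Lemma 6. The matching step goes back to the lone divider method of Kuhn (1967). Our Lemma 2 is a case of Corollary 1.4(b) of Aigner-Horev and Segal-Halevi (2022), who credit it to Luria. We prove both lemmas below.

The closest argument is the proof of Theorem 6 of Hosseini et al. There, one agent cuts the entire cake into equally valued bundles, agents are matched to bundles, and the unmatched bundles become the new layers. An original layer can thus be spread over several new layers, and contiguity is lost. The new step here is to drop the divider and match agents to *the layers themselves*, cutting only when some layer is acceptable to nobody.

## 2 Our Model

We use the model of Hosseini et al. There are $n$ agents and $m\le n$ layers. Layer $j$ is an interval $C_j\subseteq[0,1]$, on which agent $i$ has a non-negative integrable density $v_{ij}$. A *piece* is a finite union of intervals. A *layered piece* $\mathcal X=(X_j)_j$ consists of a piece of each layer, and its value to agent $i$ is
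$$V_i(\mathcal X)=\sum_j V_{ij}(X_j),\qquad V_{ij}(X_j)=\int_{X_j}v_{ij}.$$
The whole cake has value $1$ to every agent.

A *complete multi-allocation* partitions the cake into layered pieces $\mathcal A_1,\dots,\mathcal A_n$, called *bundles*. It is

- *feasible* if the pieces within each bundle are pairwise disjoint as subsets of $[0,1]$;
- *contiguous* if each bundle meets each layer in an interval, possibly empty.

We extend the densities by zero, take every layer to be $[0,1)$, and use half-open intervals. To return to the given cake, attach the point $1$ to the last non-empty interval of each layer and intersect with $C_j$. This preserves values, feasibility, and contiguity.

**Fairness.** Agent $i$ *accepts* a layered piece $\mathcal X$ if $V_i(\mathcal X)\ge 1/n$. A multi-allocation is *proportional* if every agent accepts her bundle. It is *envy-free* if $V_i(\mathcal A_i)\ge V_i(\mathcal A_h)$ for all agents $i,h$.

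**Diagonal pieces.** Given distinct layers $a,b$ and a point $x\in[0,1]$, we split these two layers into two parts:

- $LR(x)$ is layer $a$ during $[0,x)$ and layer $b$ during $[x,1)$;
- $RL(x)$ is layer $b$ during $[0,x)$ and layer $a$ during $[x,1)$.

Thus $LR(0)$ is layer $b$, $LR(1)$ is layer $a$, and $V_i(LR(x))$ is continuous in $x$. To *merge* $RL(x)$ is to replace $a$ and $b$ by one layer, on which agent $i$ has density $v_{ib}$ during $[0,x)$ and $v_{ia}$ during $[x,1)$.

**Computational model.** We use three of the queries of Hosseini et al.

- A *short eval* query returns $V_{ij}([x,y))$ for an original layer $j$.
- A *short cut* query, given $x$ and $r$, returns the least $y$ with $V_{ij}([x,y))=r$.
- A *long cut* query, given $r$, returns the least $x$ with $V_i(LR(x))=r$.

A cut query returns "none" if there is no such point. As in their Lemma 6 and Theorem 6, a long cut may be applied to any two layers of the remaining cake, including merged ones.

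## 3 Merging and matching layers

We remove layers from the cake in two ways. The first is to give away a diagonal piece and merge what is left.

**Lemma 1.** *Let $\mathcal C'$ be obtained from a cake $\mathcal C$ by removing $LR(x)$ and merging $RL(x)$. Any complete, feasible, and contiguous multi-allocation of $\mathcal C'$, together with the extra bundle $LR(x)$, gives such a multi-allocation of $\mathcal C$. All bundles keep their values.*

*Proof.* An interval $I$ of the merged layer stands for $I\cap[0,x)$ in layer $b$ and $I\cap[x,1)$ in layer $a$. These are intervals, and together they have the same value and occupy the same times as $I$. No other layer of $\mathcal C'$ contains any part of $a$ or $b$. Finally, $LR(x)$ consists of one interval of $a$ and one of $b$, at disjoint times. ∎

The second is to give away whole layers that the remaining agents do not accept.

**Lemma 2.** *Suppose that there are $k\ge1$ agents and $k$ layers, and that every layer is accepted by some agent. Then there is a non-empty matching of agents to layers they accept, such that no unmatched agent accepts a matched layer.*

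*Proof.* Take a maximum matching $M$ of agents to layers they accept. If $M$ is perfect, we are done.

Otherwise some layer $u$ is unmatched. Starting at $u$, allow moves from a layer to any agent who accepts it, and from a matched agent to her layer in $M$. Let $A$ be the set of agents that can be reached. It is non-empty because somebody accepts $u$. Every agent in $A$ is matched, since otherwise switching the edges along a shortest path to her would enlarge $M$. Keep only the edges of $M$ that meet $A$. Anyone who accepts one of their layers can be reached, and so belongs to $A$. ∎

## 4 Proportional multi-layered cake cutting

### 4.1 Connected pieces

At every stage, one of the two operations serves somebody without harming the others.

**Theorem 1.** *For every $m$ and every $n\ge m$, there is a proportional complete multi-allocation that is feasible and contiguous.*

*Proof.* Add $n-m$ worthless *dummy* layers, to be discarded at the end. Keeping the acceptance threshold $1/n$ fixed, we prove the following by induction on $k$. The case $k=n$ is the theorem.

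*If each of $k$ agents values a $k$-layered cake at least $k/n$, then the cake has a complete, feasible, and contiguous multi-allocation in which each of them accepts her bundle.*

For $k=0$ there is nothing to prove. For $k\ge 1$, perform one round of the following protocol.

> **One round for $k$ agents and $k$ layers**
>
> *Case 1: some layer $b$ is accepted by nobody.* Choose a layer $a$ that somebody accepts. Move $x$ from $0$ to $1$ until some agent accepts $LR(x)$. Give $LR(x)$ to one such agent, and merge $RL(x)$.
>
> *Case 2: every layer is accepted by somebody.* Take the matching of Lemma 2, and give each matched agent her whole layer.

In Case 1, the layer $a$ exists because each agent values one of the $k$ layers at least $1/n$. The function $g(x)=\max_i V_i(LR(x))$, with the maximum over the $k$ agents, is continuous and satisfies $g(0)<1/n\le g(1)$. Hence the knife stops, and it stops at a point where $g(x)=1/n$.

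In either case, some $r\ge1$ agents leave with bundles they accept, and the number of layers drops by $r$. Each remaining agent values each of these $r$ bundles at most $1/n$, so she values the remaining cake at least $(k-r)/n$. Divide that cake by the induction hypothesis. Adding back the $r$ bundles gives a complete, feasible, and contiguous multi-allocation, by Lemma 1 in Case 1 and trivially in Case 2. ∎

**Example 1.** Three agents have constant densities and value three layers at $(1,0,0)$, $(\frac12,\frac12,0)$, and $(\frac14,\frac12,\frac14)$. Nobody accepts layer 3. With $a=1$ and $b=3$, agent 1 stops the knife at $x=\frac13$. Now agent 2 accepts the merged layer and agent 3 accepts layer 2, so Case 2 finishes the division.

| | $[0,\frac13)$ | $[\frac13,1)$ |
|---|---|---|
| Layer 1 | agent 1 | agent 2 |
| Layer 2 | agent 3 | agent 3 |
| Layer 3 | agent 2 | agent 1 |

### 4.2 Query complexity

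The same protocol gives the computational result, provided that it uses the dummy layers first.

**Theorem 2.** *For $n\ge m$, a multi-allocation as in Theorem 1 can be computed with at most $3nm$ short eval queries, $m^2$ long cut queries, and $n(n-m)$ short cut queries, together with polynomially many other operations.*

*Proof.* Let $R_j$ be the unallocated part of the original layer $j$. A round either removes whole current layers, or removes a prefix of $a$ and a suffix of $b$ and merges the rest. Hence each non-empty $R_j$ is always an interval within a single current layer. In Case 1, we find the stopping point by asking each remaining agent for the least $x$ with $V_i(LR(x))=1/n$ and taking the smallest answer.

In each of the first $n-m$ rounds, apply Case 1 with an unused dummy layer as $b$. During these rounds, each current layer contains at most one non-empty $R_j$, and it has the form $[y,1)$. One agent evaluates $R_1,\dots,R_m$ to find a layer $a$ that she accepts. If $a$ contains $R_j=[y,1)$, then $V_i(LR(x))=V_{ij}(R_j\cap[0,x))$, so each agent's point is given by a short cut query from $y$. Such a round costs at most $m$ short eval queries and $n$ short cut queries.

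Now $m$ agents remain, so at most $m$ rounds follow. Each of these agents evaluates $R_1,\dots,R_m$, which determines her values for all current layers. Case 2 needs no further query, only a maximum matching and a graph search. Case 1 needs at most $m$ long cut queries. Its knife splits at most two of the intervals $R_j$, one in $a$ and one in $b$, so two short eval queries per agent bring all values up to date.

Altogether there are at most $(n-m)m+m^2+2m^2\le 3nm$ short eval queries, and the two other bounds follow by summing over rounds. ∎

For $n=m$ no short cut query is made, so Theorem 2 implies Theorem 6 of Hosseini et al. For $n>m$ it meets both bounds stated in their Theorem 7. That statement does not list short cut queries, but its reduction to $n=m$ moves a short knife $n-m$ times, as ours does. Some additional queries are unavoidable: for $m=1$ the two stated bounds are $O(n)$, whereas deterministic proportional protocols need $\Omega(n\log n)$ queries (Edmonds and Pruhs, 2006).

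## 5 Envy-free multi-layered cake cutting

### 5.1 Connected pieces

Theorems 1 and 2 of Hosseini et al. give contiguous envy-free divisions of two layers among two agents, or among three agents of whom two agree. Both existence statements are cases of the following.

**Corollary 1.** *If $n\ge m$ and at least $n-1$ agents have the same valuation, then there is an envy-free complete multi-allocation that is feasible and contiguous.*

*Proof.* Apply Theorem 1 to $n$ copies of the common valuation. The $n$ bundles have values at least $1/n$ that sum to $1$, so each has value exactly $1/n$. Let the remaining agent take her favourite bundle, and distribute the others arbitrarily. ∎

### 5.2 Non-connected pieces

Theorem 3 of Hosseini et al. gives envy-free divisions with polynomially many intervals when the densities are continuous. Its proof invokes the splitting theorem of Alon (1987). It is enough to use the classical Borsuk–Ulam theorem (Borsuk, 1933): *every continuous map $S^d\to\mathbb R^d$ takes the same value at some pair of antipodal points.*

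The next lemma and its method of proof are due to Stromquist and Woodall (1985). The halving step is the theorem of Hobby and Rice (1965), with its standard proof. A *cut* of a piece is a boundary point of it in $(0,1)$.

**Lemma 3.** *Let $f:[0,1)\to\mathbb R^d$ be integrable, and write $\mu(X)=\int_X f$. For each $\alpha\in[0,1]$, there is a piece $X$ with at most $2d$ cuts such that $\mu(X)=\alpha\,\mu([0,1))$.*

*Proof.* Let $P$ be the set of $\alpha\in[0,1]$ for which such a piece exists. Then $1\in P$, and taking complements shows that $\alpha\in P$ implies $1-\alpha\in P$.

We show next that $\alpha\in P$ implies $\alpha/2\in P$. Let $X$ be a piece for $\alpha$. For $z\in S^d$, split $[0,1)$ into consecutive intervals of lengths $z_0^2,\dots,z_d^2$, and let $H(z)$ be the union of those with $z_t>0$. The map $z\mapsto\mu(X\cap H(z))$ is continuous, and $H(-z)$ is the complement of $H(z)$. By the Borsuk–Ulam theorem, some $H$ with at most $d$ cuts satisfies $\mu(X\cap H)=\mu(X\setminus H)$. These two halves have at most $4d$ cuts in total, since a cut of $H$ counts at most twice and any other cut of $X$ counts once. So one half has at most $2d$ cuts.

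It follows that $P$ contains all dyadic rationals in $[0,1]$. Finally, $P$ is closed. Indeed, each piece in question is described by $2d$ weakly increasing points and a selection among the $2d+1$ intervals they define. Any sequence of such pieces has a subsequence in which the selection is constant and the points converge. Hence $P=[0,1]$. ∎

We finish with the cyclic assignment used by Hosseini et al.

**Theorem 3.** *For $n\ge m$, there is an envy-free complete feasible multi-allocation that cuts each layer at no more than $2nm(n-1)$ points. The densities need only be integrable.*

*Proof.* We partition $[0,1)$ into pieces $Y_1,\dots,Y_n$. For $h=1,\dots,n-1$, let $R$ be the part not yet used. Apply Lemma 3 to the $nm$ functions $v_{ij}\mathbf 1_R$ with $\alpha=1/(n-h+1)$, and put $Y_h=X\cap R$. Let $Y_n$ be the rest. This uses at most $2nm(n-1)$ cuts, and $V_{ij}(Y_h)=V_{ij}([0,1))/n$ for all $i,j,h$.

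Give layer $j$ to agent $h$ during $Y_{h+j}$, with indices modulo $n$. The multi-allocation is complete, and it is feasible because $m\le n$. Every agent values every bundle at exactly $1/n$. ∎

## 6 Discussion

For $n\ge m$, a proportional, feasible, and contiguous division needs only a moving knife and a matching. We close with one extension and two questions.

- **Chores and mixed resources.** The proof of Theorem 1 does not use the sign of the densities. Replace $1/n$ by $t_i=V_i(\mathcal C)/n$, where $\mathcal C$ is the original cake, and stop the knife when $\max_i\,(V_i(LR(x))-t_i)$ reaches $0$. The same induction gives each agent at least $t_i$ for arbitrary real-valued integrable densities.

- **Contiguous envy-free allocations.** Igarashi and Meunier proved that these exist when $n\ge m$ is a prime power. Our argument does not recover that theorem, since an agent who leaves early may envy a bundle formed later. Is there an elementary proof for additive valuations?

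- **Query complexity.** For $n=m$, our protocol makes $O(n^2)$ queries. We do not know whether this order is optimal.
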